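\documentclass[paper=a4, fontsize=12pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\KK}{\mathbb K}
\newcommand{\X}{\mathfrak X}
\newcommand{\J}{\mathcal J}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\ord}{\operatorname{ord}}

\title{On State Reduction and Rigidity at Abnormal Points of Flat Affine Systems With $n$ States and $n-1$ Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what dynamic feedback can achieve at an intrinsic flatness singularity of an affine system with $n$ states and $n-1$ independent controls, when this singularity is the jet of an abnormal trajectory. At a flat point, the system is Lie-B\"acklund equivalent to one with no state. At an abnormal point satisfying an open nondegeneracy condition (for odd $n$, that the control distribution is contact), we prove that the least number of states of an equivalent system is exactly $\lceil n/2\rceil$. For every $n\geq3$, we also construct a strongly accessible polynomial system, flat on a dense open set, with a point where this number is $n-1$. There, the reduction by the first integrals of one control vector field cannot be improved. We then show that, under the nondegeneracy condition, Lie-B\"acklund equivalence to any affine system with $n$ states and $n-1$ independent controls implies static feedback equivalence. For $n\geq 3$, these singularities therefore have arbitrarily many moduli.
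\end{abstract}

\section{Introduction}

A control system is differentially flat \cite{FLMR99} at a point of its infinite jet manifold if, near this point, it is Lie-B\"acklund equivalent to the trivial system, which has free inputs and no state. The points where no such equivalence exists are called intrinsic singularities \cite{KLO18}.

Kaminski, L\'evine and Ollivier \cite{KLO19} have studied these points for the systems
$$\dot x=f_0(x)+\sum_{j=1}^{n-1}u_jf_j(x)\triangleq g(x,u),\qquad \dim x=n.$$
They show that $n-1$ independent first integrals of $f_k$ form a flat output wherever $f_1,\ldots,f_{n-1},[g,f_k]$ are independent, a sufficient condition for flatness that goes back to Martin \cite{Martin93}. These first integrals exist as soon as $f_k\neq0$, and they always reduce the system to one with $n-1$ states. The bracket condition serves to remove all the remaining ones.

Flatness is known to fail at the jets of trajectories along which the linearized system is uncontrollable \cite{KLO18,Ollivier22}. We call these jets \emph{abnormal points}. With $n-1$ independent controls the failure looks mild, since only one mode is lost. This raises the following question: \emph{How much of the simplification obtained in \cite{KLO19} can be carried over to abnormal points, if transformations involving any number of input derivatives are allowed?}

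We measure the simplification in two ways. The first is the number of states that remain. Call an abnormal point \emph{ordinary} if the control distribution is contact ($n$ odd), or if it is quasi-contact and one second derivative of the drift is nonzero ($n$ even); see definition~\ref{def:nondeg}. At an ordinary point, exactly $\lceil n/2\rceil$ states are needed (theorem~\ref{thm:half}). At a degenerate one, $n-1$ states may be needed (theorem~\ref{thm:worst}), so that nothing can be gained over the first integrals of a single vector field. Both lower bounds still hold if extra states and inputs are first attached to the system.

The second measure is the number of normal forms. At flat points there is only one. At an ordinary abnormal point, we prove that every equivalent affine system with $n$ states and $n-1$ independent controls is already \emph{static} feedback equivalent (theorem~\ref{thm:rigid}). The same holds for driftless systems at rest, without any nondegeneracy assumption. For $n\geq3$, the number of moduli of polynomial systems at an ordinary abnormal point is then unbounded (corollary~\ref{cor:moduli}).

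Let us mention the closest earlier results. Pomet \cite{Pomet09}, extending the ruled manifold criterion \cite{Rouchon94}, proved that a system which is not ruled is not dynamically equivalent to one with fewer states, and that in equal dimension dynamic equivalence then reduces to static equivalence. Affine systems are ruled, so this theorem does not apply to them. For a single input and equal dimensions, the two equivalences are known to coincide (see \cite[theorem~6]{Stackpole}). For two inputs they do not: Stackpole \cite{Stackpole} classified the regular normal forms with three states under equivalences depending on $(x,u)$, and found that the controllable ones are all equivalent on suitable open sets. The use of abnormal trajectories as \emph{static} invariants is classical \cite{Bonnard91,Jakubczyk98}, and static normal forms for our class are studied in \cite{ZR98}. Our contribution is to show that a Pfaffian form on the set of abnormal points, and the signature of the second variation, survive transformations of arbitrary order, and to derive sharp bounds and a classification from this fact.

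Sections~\ref{sec:model} and~\ref{sec:recalls} fix the setting. The main results are proven in section~\ref{sec:main}. Section~\ref{sec:ex} gives examples, some of which show that the assumptions are needed, and section~\ref{sec:concl} concludes.

\section{Affine Systems with $n-1$ Independent Inputs}\label{sec:model}

Let $\Sigma$ be the system
\begin{equation}\label{eq:sys}
\dot x=f_0(x)+\sum_{j=1}^{n-1}u_jf_j(x)=g(x,u)
\end{equation}
on a manifold $X$ of dimension $n\geq2$. All data are $C^\infty$ and time-invariant. \emph{In every system of the form \eqref{eq:sys}, the fields $f_1,\ldots,f_{n-1}$ are assumed independent at the states under consideration.}

Let $\omega$ be a nonvanishing local $1$-form annihilating $f_1,\ldots,f_{n-1}$, and let $h\triangleq\omega(f_0)$. The trajectories of $\Sigma$ are the solutions of
\begin{equation}\label{eq:F}
F(x,\dot x)\triangleq h(x)-\omega(\dot x)=0 .
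\end{equation}
Primes will refer to a second system $\Sigma'$ of the form \eqref{eq:sys}, with $n'$ states. The two systems are \emph{static feedback equivalent} if a diffeomorphism $\varphi$ of the state spaces satisfies
\begin{equation}\label{eq:static}
\varphi^*\omega'=\rho\,\omega,\qquad h'\circ\varphi=\rho\,h
\end{equation}
for a nonvanishing function $\rho$. Unless stated otherwise, equivalences are local.

\section{Recalls on Lie-B\"acklund Equivalence and Abnormal Points}\label{sec:recalls}

\subsection{Infinite Jets}

We compare $\Sigma$ with general systems
\begin{equation}\label{eq:gen}
\dot y=\gamma(y,w),\qquad y\in\R^\nu,\quad w\in\R^r,
\end{equation}
on which no rank condition is imposed. The value $\nu=0$ gives the trivial system. The jet manifold of \eqref{eq:gen} has coordinates $(y,\ol w)=(y,w,\dot w,\ldots)$ and carries the Cartan field
$$C_\gamma=\gamma\,\frac{\partial}{\partial y}+\sum_{j\geq0}w^{(j+1)}\frac{\partial}{\partial w^{(j)}} .$$
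A smooth function on it depends locally on finitely many coordinates. We write $\X$ and $C_g$ for the corresponding objects of $\Sigma$.

A point of the jet manifold is the same thing as a formal trajectory, along which a function $\psi$ takes the value $\sum_j(C_\gamma^j\psi)\,t^j/j!\in\R[[t]]$. A tangent vector at this point is the same thing as a formal solution of the linearized system.

\subsection{Equivalences and Coverings}

A \emph{morphism} from \eqref{eq:gen} to $\Sigma$ is a smooth map $\Phi$, from an open set of the jet manifold of \eqref{eq:gen} to $\X$, that carries $C_\gamma$ to $C_g$. It is determined by its first component $x=\phi(y,\ol w)$. A \emph{Lie-B\"acklund equivalence} is a morphism with a smooth inverse. It preserves the number of inputs \cite{FLMR99}. For the lower bounds, much less than invertibility is needed.

\begin{defn}\label{def:cover}
System \eqref{eq:gen} \emph{covers} $\Sigma$ at $\ol x_0\in\X$ if there are a morphism $\Phi$ and a smooth map $\sigma$, defined near $\ol x_0$, such that $\Phi\circ\sigma$ is the identity. The map $\sigma$ is not required to respect the Cartan fields.
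\end{defn}

An equivalence is a covering. More generally, attach to $\Sigma$ any equations $\dot\eta=\beta(x,\ol u,\eta,\ol v)$, with new states $\eta$ and new inputs $v$. Every system \eqref{eq:gen} that is equivalent to this extension covers $\Sigma$: one obtains $\sigma$ by freezing $\eta$ and $\ol v$.

The next statement is the part of the construction of \cite{KLO19} that needs no bracket condition.

\begin{prop}\label{prop:upper}
At every point of $\X$, $\Sigma$ is Lie-B\"acklund equivalent to a system \eqref{eq:gen} with $n-1$ states.
\end{prop}
\begin{proof}
Choose coordinates such that $f_1=\partial/\partial x_n$. The first $n-1$ equations do not contain $u_1$. They form a system with states $x_1,\ldots,x_{n-1}$ and inputs $x_n,u_2,\ldots,u_{n-1}$, and the last equation gives back $u_1$.
\end{proof}

\subsection{Abnormal Points}

Let $\delta x$ be an arbitrary variation of a formal trajectory $x(t)$, and put $\zeta\triangleq\omega(\delta x)$. The first variation of \eqref{eq:F} is
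$$\delta F=-\dot\zeta+(dh+i_{\dot x}d\omega)(\delta x).$$

\begin{defn}
A point of $\X$ is \emph{abnormal} if $dh+i_{\dot x}d\omega=a(t)\,\omega$ along its formal trajectory, for some $a\in\R[[t]]$. Equivalently, for all variations,
\begin{equation}\label{eq:first}
e\,\delta F=-\frac{d}{dt}(e\,\zeta),\qquad e(t)\triangleq\exp\Big(-\int_0^ta\Big).
\end{equation}
\end{defn}

The linearized system then has the single uncontrollable mode $\dot\zeta=a\zeta$. We have $(dh+i_gd\omega)(f_k)=-\omega([g,f_k])$. Thus the flatness condition of \cite{KLO19} asks that one of the functions $\omega([g,f_k])$ be nonzero, whereas at an abnormal point they all vanish, together with all their time derivatives. If $\Sigma$ is driftless ($f_0=0$), every \emph{rest point} $(x,0,0,\ldots)$ is abnormal.

We say that $\Sigma$ has \emph{constant class} $2d+1$ near $x_0$ if $\omega\wedge(d\omega)^d\neq0$ and $\omega\wedge(d\omega)^{d+1}=0$ near $x_0$. By Darboux's theorem, after rescaling $(\omega,h)$, there are then coordinates
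$$x=(s,v),\qquad s=(p,q,z)\in\R^d\times\R^d\times\R,\qquad v\in\R^k,\qquad k=n-2d-1,$$
in which $\omega=dz-p\cdot dq$. The abnormal points are the formal solutions of
\begin{equation}\label{eq:abn}
h_v=0,\qquad \dot q=-h_p,\qquad \dot p=h_q+p\,h_z,\qquad \dot z=h-p\cdot h_p,
\end{equation}
where subscripts denote partial derivatives.

\begin{defn}\label{def:nondeg}
An abnormal point above $x_0$ is \emph{nondegenerate} if $\Sigma$ has constant class near $x_0$ and the $k\times k$ matrix $h_{vv}(x_0)$ is invertible. It is \emph{ordinary} if, in addition, $k\leq1$.
\end{defn}

For odd $n$, ordinary means that $\omega$ is a contact form at $x_0$. For even $n$, it means that $\omega\wedge(d\omega)^{n/2-1}\neq0$ and $h_{vv}\neq0$ at $x_0$. These are open conditions.

At a nondegenerate point, the Morse lemma with parameters puts $\Sigma$ in the form
\begin{equation}\label{eq:normal}
\dot z=p\cdot\dot q+H(p,q,z)+\sum_{i=1}^k\varepsilon_iv_i^2,\qquad\varepsilon_i=\pm1 .
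\end{equation}
By \eqref{eq:abn}, abnormal points lie only above the states $(s,0)$, and there is exactly one above each of them. It is the jet of the integral curve of the contact vector field
\begin{equation}\label{eq:W}
W_H\triangleq(H_q+pH_z)\cdot\partial_p-H_p\cdot\partial_q+(H-p\cdot H_p)\,\partial_z .
\end{equation}
These points form a manifold $S\subset\X$ with coordinates $s$, and $\omega$ restricts to a contact form on $S$. The flatness condition of \cite{KLO19} holds for \eqref{eq:normal} on a dense open set.

\section{Dynamic Feedback at Abnormal Points}\label{sec:main}

\subsection{Transport of the Pfaffian Form}

All our results start from one identity, which holds for curves that need not be trajectories.

\begin{lem}\label{lem:key}
Let $\Phi$ be a morphism from \eqref{eq:gen} to $\Sigma$, and let $\lambda_i\triangleq\omega(\partial\phi/\partial y_i)$.
\begin{itemize}
\item[(i)] For every smooth or formal curve $(y(t),w(t))$ with $(y,\ol w)$ in the domain of $\Phi$, the curve $x=\phi(y,\ol w)$ satisfies
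\begin{equation}\label{eq:identity}
F(x,\dot x)=\lambda\cdot\big(\gamma(y,w)-\dot y\big).
\end{equation}
\item[(ii)] Along every formal trajectory whose image is abnormal,
\begin{equation}\label{eq:pull}
\Phi^*\omega=\sum_{i=1}^\nu\lambda_i\,dy_i,\qquad\lambda\cdot\gamma_w=0 .
\end{equation}
\end{itemize}
\end{lem}
\begin{proof}
We have $\dot x=C_\gamma\phi+\phi_y(\dot y-\gamma)$. Since $\Phi$ is a morphism, $\omega(C_\gamma\phi)=h$. This gives (i).

Now linearize \eqref{eq:identity} along a formal trajectory with abnormal image. For arbitrary series $\delta y$ and $\delta w$ we get
$$-\dot\zeta+a\zeta=\lambda\cdot(\gamma_y\,\delta y+\gamma_w\,\delta w-\delta\dot y),\qquad\zeta=\lambda\cdot\delta y+\sum_{j\geq0}b_j\cdot\delta w^{(j)},$$
where $b_j=\omega(\partial\phi/\partial w^{(j)})$ and the sum is finite. If $b_j$ were the last nonzero series, $\delta w^{(j+1)}$ would appear on the left-hand side only. So all the $b_j$ vanish. The coefficient of $\delta w$ then gives $\lambda\cdot\gamma_w=0$.
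\end{proof}

For a covering, $\Phi^*\omega$ does not vanish on the image of $\sigma$. So $\nu\geq1$ at every abnormal point, and we recover the fact that these points are intrinsic singularities.

\subsection{The Least Number of States at Nondegenerate Points}

\begin{thm}\label{thm:half}
Let $\ol x_0$ be a nondegenerate abnormal point, the class being $2d+1$. Every system \eqref{eq:gen} that covers $\Sigma$ at $\ol x_0$ has at least $d+1$ states, and $\Sigma$ is Lie-B\"acklund equivalent at $\ol x_0$ to a system with exactly $d+1$ states. At an ordinary point, $d+1=\lceil n/2\rceil$.
\end{thm}
\begin{proof}
Pulling \eqref{eq:pull} back by the restriction of $\sigma$ to $S$ gives
$$dz-p\cdot dq=\sum_{i=1}^\nu\lambda_i(s)\,dy_i(s).$$
Each term of $\omega\wedge(d\omega)^d$ therefore contains a product of $d+1$ of the forms $dy_i$. As $\omega\wedge(d\omega)^d\neq0$ on $S$, we have $\nu\geq d+1$.

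Conversely, \eqref{eq:normal} is a prolongation of
$$\dot q=w,\qquad\dot z=p\cdot w+H(p,q,z)+\sum_i\varepsilon_iv_i^2,$$
which has the $d+1$ states $(q,z)$ and the inputs $(w,p,v)$. At an ordinary point, $n$ equals $2d+1$ or $2d+2$.
\end{proof}

\begin{rem}
If $\nu=d+1$, the proof shows that the $dy_i$ are independent on $S$ and that $\omega$ vanishes on the level sets of $y$. So the states of any optimal model, restricted to $S$, are first integrals of an involutive distribution annihilated by $\omega$.
\end{rem}

\subsection{The Least Number of States at Degenerate Points}

We now show that the bound of proposition~\ref{prop:upper} is attained in every dimension.

\begin{thm}\label{thm:worst}
Let $n\geq3$ and $m=n-1$, and let $c_1,\ldots,c_m\in\R$ be linearly independent over $\mathbb Q$. The system
\begin{equation}\label{eq:worst}
\dot x_i=u_i\quad(i=1,\ldots,m),\qquad\dot x_n=\sum_{i=1}^mc_i\,u_i\prod_{j\leq m,\ j\neq i}x_j
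\end{equation}
has independent controls and satisfies the strong accessibility rank condition everywhere, and it is flat on a dense open set. Every system \eqref{eq:gen} that covers it at the rest point above the origin has at least $n-1$ states.
\end{thm}

Here $(d\omega)^2=0$, so the argument of theorem~\ref{thm:half} gives only two states. The obstruction comes from the residues $c_i$ of a logarithmic form, as in Ax's work \cite{Ax71}. To reach them, we use a version of Ziglin's lemma \cite{Ziglin82} for formal series, whose proof we recall. The \emph{initial form} of a nonzero series is its homogeneous part of lowest degree.

\begin{lem}\label{lem:ziglin}
Let $y_1,\ldots,y_\nu\in\R[[x_1,\ldots,x_m]]$, and assume that their differentials have rank $l\geq1$ over the field of fractions. There are $Y_1,\ldots,Y_l\in\R[y_1,\ldots,y_\nu]$ whose initial forms $P_i$ satisfy $dP_1\wedge\cdots\wedge dP_l\neq0$.
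\end{lem}
\begin{proof}
Give degree $1$ to $x_i$ and to $dx_i$, and let $\ord$ denote the lowest degree. Among the $l$-tuples in $\R[y]$ with $Y_i(0)=0$ and $dY_1\wedge\cdots\wedge dY_l\neq0$, choose one that minimizes the nonnegative integer
$$\Delta=\ord(dY_1\wedge\cdots\wedge dY_l)-\sum_i\ord Y_i .$$
Assume that $dP_1\wedge\cdots\wedge dP_l=0$. Then the $P_i$ are algebraically dependent. Give the $i$-th variable the weight $\ord Y_i$, and take a nonzero weighted homogeneous relation $R(P)=0$ of least weight $N$. After renumbering, the partial derivative $R_1$ of $R$ in its first variable is nonzero, and $R_1(P)\neq0$ by minimality of $N$. Hence $\ord R_1(Y)=N-\ord Y_1$, while $\ord R(Y)>N$. Replacing $Y_1$ by $R(Y)$ multiplies the exterior product by $R_1(Y)$, and thus decreases $\Delta$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:worst}]
The control fields are clearly independent, and
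$$[f_1,f_2]=(c_2-c_1)\,x_3\cdots x_m\,\frac{\partial}{\partial x_n}.$$
Bracketing successively with $f_3,\ldots,f_m$ gives $(c_2-c_1)\,\partial/\partial x_n$, hence strong accessibility. Moreover $\omega([g,f_2])$ is a nonzero polynomial in $(x,u)$, for the form $\omega$ below. So the system is flat on a dense open set \cite{Martin93,KLO19}.

We take $\omega=\alpha-dx_n$, with
$$\alpha=x_1\cdots x_m\sum_{i=1}^mc_i\,\frac{dx_i}{x_i}.$$
Consider a covering with $\nu$ states. Pull \eqref{eq:pull} back by the restriction of $\sigma$ to the rest points such that $x_n=0$, and take Taylor series at the origin. We get $\alpha=\sum_{i=1}^\nu\lambda_i\,dy_i$, with $\lambda_i,y_i\in\R[[x_1,\ldots,x_m]]$.

Let $l\leq\nu$, $Y_i$ and $P_i$ be as in lemma~\ref{lem:ziglin}. The $dY_i$ and the $dy_i$ span the same space, so $\alpha\wedge dY_1\wedge\cdots\wedge dY_l=0$. Since $\alpha$ is homogeneous, the terms of lowest degree give
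\begin{equation}\label{eq:initial}
\alpha\wedge dP_1\wedge\cdots\wedge dP_l=0 .
\end{equation}

Suppose that $l<m$. Choose a point of $(\mathbb C\setminus\{0\})^m$ where the $dP_i$ are independent. The fibre of $(P_1,\ldots,P_l)$ through this point has positive dimension there, so it contains an irreducible algebraic curve through the point. By \eqref{eq:initial}, $\sum c_i\,dx_i/x_i$ vanishes on this curve near the point, hence identically.

On the smooth projective model of the curve, the $x_i$ are nonzero rational functions. One of them is nonconstant and thus has a zero $\pi$. Taking the residue at $\pi$ yields $\sum_ic_i\ord_\pi(x_i)=0$, a nontrivial relation with integer coefficients. This contradicts the choice of the $c_i$. Therefore $\nu\geq l\geq m$.
\end{proof}

\subsection{Reduction of Dynamic to Static Equivalence}

By \emph{adding integrators} to a system we mean adding decoupled equations $\dot\eta_i=w_i$ with new inputs $w_i$. This operation preserves the form \eqref{eq:sys}.

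\begin{thm}\label{thm:rigid}
Let $\Sigma$ and $\Sigma'$ be of the form \eqref{eq:sys}, with independent controls. Let $\ol x_0$ and $\ol y_0$ be points of their jet manifolds, above the states $x_0$ and $y_0$. Assume that one of the following holds:
\begin{itemize}
\item[(a)] $\ol x_0$ is an ordinary abnormal point, $n'\leq n$, and $\Sigma'$ covers $\Sigma$ with $\sigma(\ol x_0)=\ol y_0$;
\item[(b)] $\ol x_0$ and $\ol y_0$ are nondegenerate abnormal points and, after adding any numbers of integrators, the systems are Lie-B\"acklund equivalent at points above them;
\item[(c)] $\Sigma$ is driftless, $\ol x_0$ is a rest point, and the systems are Lie-B\"acklund equivalent at $\ol x_0$ and $\ol y_0$.
\end{itemize}
Then $n'=n$, and $\Sigma$ and $\Sigma'$ are static feedback equivalent at $x_0$ and $y_0$.
\end{thm}

Since an equivalence preserves the number of inputs, case (a) includes every Lie-B\"acklund equivalence at an ordinary point. No nondegeneracy is required of $\Sigma'$ in (a) or (c).

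Let us outline the proof. Lemma~\ref{lem:key} transports the contact form and the function $H$ of \eqref{eq:normal}. It remains to recover the signs $\varepsilon_i$, which are contained in the second variation. For $d\geq1$, this quadratic form has infinite positive and negative indices, so the usual indices do not help. We compute its signature over a field of operators instead.

\subsubsection{The Second Variation and Its Signature}

Fix an abnormal point and local coordinates. The variations such that $\zeta=0$ are parameterized by their components $\xi\in\R[[t]]^{n-1}$ in a frame of $\ker\omega$. For such a variation, \eqref{eq:first} gives
$$F(x+\tau\,\delta x,\ \dot x+\tau\,\delta\dot x)=\tau^2Q(\xi)+O(\tau^3).$$
Write $\partial=d/dt$, and let $*$ denote the formal adjoint. Integration by parts gives a self-adjoint matrix $\J$ over $\R[[t]][\partial]$ such that $e\,Q(\xi)=\xi\cdot\J\xi$, modulo time derivatives of quadratic expressions in $\xi,\dot\xi,\ldots$ This matrix is unique, since $2\J\xi$ is the Euler-Lagrange expression of $e\,Q$.

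In Darboux coordinates, we take $\xi=(\delta p,\delta q,\delta v)$, with $\delta z=p\cdot\delta q$. Then $Q$ is the sum of $\delta p\cdot\delta\dot q$ and of half the Hessian of $h$, so that
\begin{equation}\label{eq:J}
\J=\begin{pmatrix}\J_0&B\\B^T&\tfrac12\,e\,h_{vv}\end{pmatrix}.
\end{equation}
The block $\J_0$ has size $2d$ and order one, and its leading coefficient is invertible over $\R[[t]]$. The block $B$ has order zero, and its entries are combinations of those of $h_{sv}$. For the normal form \eqref{eq:normal}, we have $B=0$ and the last block is $e\operatorname{diag}(\varepsilon_i)$.

Order the field $\FF=\R((t))$ by the sign of the lowest coefficient. Let $\KK=\FF((\partial^{-1}))$ be the skew field of formal pseudodifferential operators. A nonzero self-adjoint element $A\in\KK$ has a leading term of even order, say $b\,\partial^{2j}$. We call $A$ \emph{positive} if $(-1)^jb>0$. Exactly one of $A$ and $-A$ is positive, and sums of positive elements are positive. If $A$ is positive and $P=c\,\partial^i+\cdots\neq0$, then $P^*AP=(-1)^ic^2b\,\partial^{2i+2j}+\cdots$ is positive.

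This is an ordering in the sense of Baer \cite{Baer52}, and the usual proof of Sylvester's law applies. A self-adjoint matrix over $\KK$ is congruent to a diagonal one, and the numbers of positive and negative diagonal entries are the largest dimensions of positive and negative definite subspaces. We call this pair of numbers the \emph{signature}.

\begin{lem}\label{lem:sign}
\begin{itemize}
\item[(i)] The block $\J_0$ has signature $(d,d)$.
\item[(ii)] Let $U$ be a matrix over $\R[[t]][\partial]$ that maps $\R[[t]]^{n'-1}$ onto $\R[[t]]^{n-1}$. Then $U$ has rank $n-1$ over $\KK$, and $U^*\J U$ has the same signature as $\J$.
\end{itemize}
\end{lem}
\begin{proof}
(i) Let $Z(t)$ be a fundamental matrix of the equation $\J_0\xi=0$. The operator $Z^T\J_0Z$ has the form $M(t)\,\partial$, with $M$ invertible. Being self-adjoint, it has $M$ constant and skew-symmetric. A Lagrangian subspace of $M$ spans a totally isotropic subspace of $\KK^{2d}$ of dimension $d$. So both indices are at most $d$, and their sum is $2d$.

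(ii) If the rank were smaller, the rows of $U$ would be dependent over the skew field of fractions of $\FF[\partial]$. Clearing denominators gives a nonzero row $P$ of differential operators with $PU=0$. Then $P$ would annihilate $\R[[t]]^{n-1}$, which is impossible. Thus $U$ is onto over $\KK$, and $U^*\J U$ is congruent to the direct sum of $\J$ and a zero matrix.
\end{proof}

\begin{prop}\label{prop:congr}
Assume that $\Sigma'$, of the form \eqref{eq:sys}, covers $\Sigma$. There is a smooth function $\mu$ with the following properties at $\ol y=\sigma(\ol x)$, for every abnormal point $\ol x$ close enough to $\ol x_0$.
\begin{itemize}
\item[(i)] The point $\ol y$ is abnormal for $\Sigma'$, and at this point
$$\mu\neq0,\qquad\Phi^*\omega=\mu\,\omega',\qquad h\circ\Phi=\mu\,h'.$$
\item[(ii)] We have $U^*\J U=\mu(\ol y)\,\J'$, for a matrix $U$ over $\R[[t]][\partial]$ that maps $\R[[t]]^{n'-1}$ onto $\R[[t]]^{n-1}$.
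\end{itemize}
\end{prop}
\begin{proof}
Write $\Sigma'$ as $\dot y=\gamma(y,w)$, and choose a vector field $T$ with $\omega'(T)=1$. Since the controls are independent, the equation
\begin{equation}\label{eq:w}
\gamma(y,w)-\dot y=F'(y,\dot y)\,T
\end{equation}
defines $w=w(y,\dot y)$ for every velocity $\dot y$. Substituting this into \eqref{eq:identity}, we get, for every curve $y(t)$ with jet close to $\ol y$,
\begin{equation}\label{eq:FF}
F(x,\dot x)=\mu\,F'(y,\dot y),\qquad\mu\triangleq\lambda\cdot T .
\end{equation}

Along the formal trajectory $\ol y$, the relation $\lambda\cdot\gamma_w=0$ means that $\lambda=\mu\,\omega'$. So $\Phi^*\omega=\mu\,\omega'$, that is, $\zeta=\mu\,\zeta'$. Evaluation on the Cartan field gives $h\circ\Phi=\mu h'$. The differential of $\Phi$ is onto at $\ol y$, so $\mu(\ol y)\neq0$. The first variation of \eqref{eq:FF} now reads $e\mu\,\delta F'=-\frac d{dt}(e\mu\,\zeta')$. Hence $\ol y$ is abnormal, with $e'=e\mu/\mu(\ol y)$. This proves (i).

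Let $\delta y$ be a variation with $\zeta'=0$ and components $\xi$. The image of the curve $y+\tau\,\delta y$ is $x+\tau\,\delta x+\tau^2x_2+O(\tau^3)$, where $x_2$ is quadratic in $\xi,\dot\xi,\ldots$ Since $\zeta=\mu\zeta'=0$, the variation $\delta x$ has components $U\xi$ for a matrix $U$ of differential operators. The terms in $\tau^2$ of \eqref{eq:FF} give
$$Q(U\xi)+\delta F(x_2)=\mu\,Q'(\xi).$$
By \eqref{eq:first}, $e\,\delta F(x_2)$ is a time derivative. Multiplying by $e$, we obtain $U^*\J U=\mu(\ol y)\J'$.

Finally, a variation $\delta x$ with $\zeta=0$ solves the linearized system, so it is a tangent vector at $\ol x$. Its image by $d\sigma$ is a variation $\delta y$ that is mapped to $\delta x$ and satisfies $\zeta'=\zeta/\mu=0$. Thus $U$ is onto.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:rigid}}

\begin{proof}[Cases (a) and (b)]
Put $\Sigma$ in the form \eqref{eq:normal}. In case (b), we include in $\Sigma'$ its added integrators, so that $\Sigma'$ covers $\Sigma$ in both cases.

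\emph{Step 1: the contact part.} Let $\iota(s)$ be the state component of the image by $\sigma$ of the point $s\in S$. By proposition~\ref{prop:congr},
\begin{equation}\label{eq:iota}
dz-p\cdot dq=\mu(s)\,\iota^*\omega',\qquad H=\mu(s)\,h'\circ\iota .
\end{equation}
Hence $\omega'\wedge(d\omega')^d\neq0$ at $y_0$. In case (a), we have $n'\leq2d+2$, so $\Sigma'$ has constant class $2d+1$. In case (b), we get $d\leq d'$, and $d=d'$ by symmetry.

Let $(s',v')$ be Darboux coordinates for $\Sigma'$. By \eqref{eq:iota}, $s'\circ\iota$ pulls a contact form back to a contact form, so it is a local diffeomorphism. We use it to identify $s'$ with $s$. We multiply $(\omega',h')$ by $\mu(s)$, and we translate $v'$ by a function of $s$ so that $\iota(s)=(s,0)$. The points of $\sigma(S)$ are abnormal, so we now have
\begin{equation}\label{eq:step1}
\omega'=dz-p\cdot dq,\qquad h'(s,0)=H(s),\qquad h'_{v'}(s,0)=0,
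\end{equation}
and $\mu=1$ on $\sigma(S)$. In particular $\J'=U^*\J U$ at the base points.

\emph{Step 2: in case (a), $\ol y_0$ is nondegenerate.} By lemma~\ref{lem:sign}, $U$ has rank $n-1$. As it has $n'-1\leq n-1$ columns, we get $n'=n$, and $\J'$ is invertible over $\KK$. If $k=0$, there is nothing more to prove.

Let $k=1$, and suppose that $h'_{v'v'}(y_0)=0$. By \eqref{eq:step1}, we also have $h'_{sv'}(y_0)=0$. So the last column of $\J'$ consists of series that vanish at $t=0$. Call a vector of Laurent series \emph{regular} if it has no pole. For $\xi=(0,\ldots,0,1/t)$, the vector $\J'\xi$ is regular.

Put $\eta=\J U\xi$. For every regular $\psi$, the residue of $\eta\cdot U\psi$ equals that of $U^*\eta\cdot\psi=\J'\xi\cdot\psi$, which is zero. Since $U\psi$ ranges over all regular vectors, $\eta$ is regular. Now $\J$ is block diagonal: $\J_0$ raises the order of any pole, and the last block is a unit of $\R[[t]]$. So $U\xi$ is regular, and $U\xi=U\xi_0$ for a regular $\xi_0$. Thus $\xi-\xi_0$ is a nonzero element of the kernel of $U$.

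The equation $\J\psi=0$ has $2d$ independent regular solutions. Their preimages by $U$, together with $\xi-\xi_0$, give $2d+1$ solutions of $\J'\psi=0$ in $\FF^{2d+1}$ that are independent over $\R$. By the Wronskian criterion, their jets of order $N$ are independent over $\FF$ for large $N$.

On the other hand, $\J'$ has $2d$ rows of order one and one row of order zero, and these rows are independent over $\FF[\partial]$. Differentiating them gives $2dN+N+1$ independent $\FF$-linear equations on the $(2d+1)(N+1)$ components of a jet of order $N$. Their solution space has dimension $2d$. This contradiction proves that $h'_{v'v'}(y_0)\neq0$.

\emph{Step 3: the signs.} In both cases, a change of $v'$ depending on $s$ now gives
$$h'=H(s)+\sum_i\varepsilon_i'\,v_i'^2 .$$
Here $\varepsilon_i'=\pm1$, except for the integrators added in case (b), for which $\varepsilon_i'=0$. By \eqref{eq:J} and lemma~\ref{lem:sign}(i), the signature of $\J$ is $(d+k_+,d+k_-)$, where $k_\pm$ is the number of $\varepsilon_i$ equal to $\pm1$. Likewise, that of $\J'$ is $(d+k'_+,d+k'_-)$. Proposition~\ref{prop:congr}, applied in the new coordinates, and lemma~\ref{lem:sign}(ii) give $k'_\pm=k_\pm$. Once the added integrators are removed, the two systems have the same normal form \eqref{eq:normal}.
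\end{proof}

\begin{proof}[Case (c)]
Here $n'=n$ and $\sigma=\Phi^{-1}$. Let $\iota(x)$ be the state component of $\sigma(x,0,0,\ldots)$. Proposition~\ref{prop:congr}(i) shows that $\iota$ satisfies \eqref{eq:static}, with $\rho=1/\mu$.

The map $\sigma$ sends zeros of $C_g$ to zeros of $C_\gamma$. The latter have the form $(y,w(y,0),0,\ldots)$, with $w$ defined by \eqref{eq:w}. Therefore $y\mapsto\phi(y,w(y,0),0,\ldots)$ is a smooth left inverse of $\iota$, and $\iota$ is a local diffeomorphism.
\end{proof}

\begin{rem}
The theorem does not say that the given equivalence is itself static. For instance, $(p,q,z)\mapsto(p+\ddot q,\,q,\,z+\dot q^2/2)$ is a Lie-B\"acklund automorphism of $\dot z=p\,\dot q$ that fixes every rest point.
\end{rem}

\subsection{Moduli and Global Equivalence}

The charts of a Lie-B\"acklund atlas \cite{KLO18,KLO19} are all modelled on the trivial system. To cover abnormal points as well, one has to admit other models. The next result bounds from below the number of parameters they need.

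Let $n\geq3$, and write $n=2d+1+k$ with $k\leq1$. Give weight $1$ to $p_i$ and $q_i$, and weight $2$ to $z$. Let $N_j$ be the number of monomials of weight $j$, which grows like a positive multiple of $j^{2d}$. For $K\geq3$, let $\mathcal P_K$ be the span of the monomials of weights $3,\ldots,K$.

\begin{cor}\label{cor:moduli}
Consider the systems \eqref{eq:normal} with $H\in\mathcal P_K$, and with $\varepsilon_1=1$ if $k=1$. They are flat on dense open sets and have the same linear approximation at the equilibrium $x=0$. Each class of Lie-B\"acklund equivalence at this equilibrium lies in an immersed submanifold of $\mathcal P_K$ of codimension at least $N_K-N_2$.
\end{cor}
\begin{proof}
Only the last claim needs a proof. If $H$ and $H'$ are in the same class, theorem~\ref{thm:rigid}(a) gives a static equivalence that fixes the origin. It preserves the set $\{v=0\}$ of states carrying an abnormal point. Its restriction to this set is a contact germ $\varphi$, with $\varphi^*\omega=\rho\,\omega$ and $H=\rho^{-1}H'\circ\varphi$.

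Let $\mathcal F^j$ be the space of germs whose Taylor series contains only weights $\geq j$. Contact germs fixing the origin preserve each $\mathcal F^j$. So they act on $\mathcal F^3/\mathcal F^{K+1}\cong\mathcal P_K$, through the Lie group of their jets of order $K+1$. The Lie algebra of this group consists of the jets of the fields $W_G$ with $G\in\mathcal F^2$, which act by $H\mapsto W_GH-G_zH$. If $G\in\mathcal F^i$ and $H\in\mathcal F^j$, this expression lies in $\mathcal F^{i+j-2}$. Thus $\mathcal F^K$ acts trivially, and the orbits have dimension at most $N_2+\cdots+N_{K-1}$. Since $\dim\mathcal P_K=N_3+\cdots+N_K$, the claim follows.
\end{proof}

Such counts are familiar for static feedback \cite{Tchon87}. Theorem~\ref{thm:rigid} makes them available for transformations of unbounded order.

\begin{cor}\label{cor:global}
Let $\Sigma$ and $\Sigma'$ have everywhere independent controls. Assume that both are driftless, or that both control distributions are contact. If their whole jet manifolds are Lie-B\"acklund isomorphic, then the systems are globally static feedback equivalent.
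\end{cor}
\begin{proof}
In the first case, the isomorphism matches the rest points, which are the zeros of the Cartan fields. In the second, it matches the abnormal points, by proposition~\ref{prop:congr}(i). In both cases, there is exactly one such point above each state. The resulting bijection of the state spaces is locally the map $\iota$ of the proof of theorem~\ref{thm:rigid}, which is a static equivalence.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Example 1}

For $c\geq0$, consider
$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_2u_1+c\,x_1x_2 .$$
Each system has the flat output $(x_1,x_3)$ where $u_1+cx_1\neq0$, so they are all equivalent at such points. With $(q,p,z)=(x_1,x_2,x_3)$, we have $H=c\,pq$ and $W_H=c\,(p\,\partial_p-q\,\partial_q)$. A static equivalence conjugates the fields $W_H$, whose eigenvalues at the origin are $0$ and $\pm c$. By theorem~\ref{thm:rigid}, no two of these systems are Lie-B\"acklund equivalent at the equilibrium $x=0$, even after adding integrators.

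Time invariance is essential here: the change of variables $(e^{ct}x_1,e^{-ct}x_2,x_3)$ reduces each system to the case $c=0$.

\subsection{Example 2}

The two systems with four states and three inputs
$$\dot z=p\,\dot q+1+v^2\qquad\text{and}\qquad\dot z=p\,\dot q+1-v^2$$
have the same abnormal trajectories and the same linearizations along them. Suppose that they satisfy \eqref{eq:static} near states with $v=0$. The map $\varphi$ preserves $\{v=0\}$ and the $v$-lines, which are the characteristics of $\omega$. So $\rho$ does not depend on $v$, and it equals $1$ because $h=h'=1$ on $\{v=0\}$. Then $\varphi$ would turn a minimum of $h$ into a maximum of $h'$, which is impossible. By theorem~\ref{thm:rigid}, the systems are not Lie-B\"acklund equivalent at abnormal points. Their second variations have signatures $(2,1)$ and $(1,2)$.

\subsection{Example 3}

Neither half of the definition of an ordinary point can be dropped from theorem~\ref{thm:rigid}(a).

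For $\dot z=v_1^2+v_2^2$, the equilibrium at the origin is a nondegenerate abnormal point with $k=2$. The invertible substitution $v_1=\tilde v_1\sqrt{1+\dot v_2}$ gives the affine system
$$\dot z=\tilde v_1^2\,\dot v_2+\tilde v_1^2+v_2^2 .$$
The first control distribution is involutive and the second is not, so the systems are not static feedback equivalent. This also shows that both points must be nondegenerate in (b).

For $\dot z=p\,\dot q+p\,v$, we have $k=1$ but $h_{vv}=0$. Setting $\tilde v=v+\dot q$ gives $\dot z=p\,\tilde v$, with $q$ free. The control distribution has become involutive, so again no static equivalence exists.

\subsection{Example 4}

On $\R^3$, with cylindrical coordinates $(r,\vartheta,z)$, consider the driftless two-input systems defined by the contact forms
$$dz+r^2\,d\vartheta\qquad\text{and}\qquad\cos r\,dz+r\sin r\,d\vartheta .$$
They are locally static feedback equivalent at any pair of states, and both are flat wherever $u\neq0$. By Bennequin's theorem \cite{Bennequin83}, no diffeomorphism of $\R^3$ maps one contact structure to the other. By corollary~\ref{cor:global}, the systems are not globally Lie-B\"acklund equivalent.

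\section{Conclusions}\label{sec:concl}

For affine systems with $n$ states and $n-1$ independent controls, the least number of states of an equivalent system is $0$ at flat points, $\lceil n/2\rceil$ at ordinary abnormal points, and $n-1$ in the worst case. The last two values are reached by first integrals of control vector fields, and no covering of any order does better. At ordinary abnormal points, dynamic and static feedback define the same classification within this class of systems.

We have not determined the least number of states at an arbitrary degenerate abnormal point. Nor have we treated the points where the control vector fields become dependent.

\end{document}
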